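# Optimal Suppression of Time Delay Fluctuations in Chaotic Scattering: Couplings Adapted to the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the fluctuations of the Wigner time delay can be made when a GOE ($\beta=1$) or GUE ($\beta=2$) Hamiltonian is coupled to $M$ channels by amplitudes that may depend on it arbitrarily. The matrix size tends to infinity first, and then $M$. Averages are taken over the ensemble and over a window of half-width $e^{aM}$ level spacings, with any fixed $a>\pi\sqrt{\beta/8}$. We prove that the least relative mean square deviation of the delay from its value given by the mean level density is $\exp[-\pi\sqrt{\beta/2}\,M+o(M)]$. For random amplitudes it is of order $M^{-2}$. The exact exponent is found for every moment $p\ge1$, and it changes its form at $p=4$. The optimum can be approached with all but an arbitrarily small fraction of the transmission coefficients close to any prescribed value. The same exponents govern the largest pole-free disc which the channels can open around the band centre.

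## 1. Introduction

The time delay of Wigner and Smith [1] measures the density of states of an open system. In chaotic scattering it fluctuates with energy, and the fluctuations weaken as channels are opened. Lehmann, Savin, Sokolov and Sommers [2] calculated its correlation function for a GOE Hamiltonian coupled to $M$ channels by independent Gaussian amplitudes. For strongly overlapping resonances they found the relative variance
$$K_Q(0)\simeq\frac{4}{M^2T^2}=\frac1{(\pi\Gamma)^2}. \tag{1}$$
Here $T$ is the transmission coefficient, and energies are measured in mean level spacings. They identified the correlation length $\Gamma\simeq MT/2\pi$ with the gap separating the resonances from the real axis.

The unitary class was solved afterwards [3]. For ideal coupling the whole time delay matrix is understood [4], and the relative variance is $4/[(M+1)(\beta M-2)]$ [5]. Distributions and moments for non-ideal contacts are given in [6, 7]; see [8] for a recent review. In these works the coupling is independent of the internal spectrum, and the variance falls off no faster than $M^{-2}$.

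Chaotic cavities can now be tuned sample by sample, so as to control time delays or to move poles away from a band [9]. It is therefore natural to ask how far (1) can be improved when the levels are given and only the coupling is at our disposal. We know of no earlier treatment of this extremal problem.

We solve it on the exponential scale. The total scattering phase can depart from the level staircase by at most $M/2$. The delay therefore cannot be flat over a stretch on which the staircase falls behind its mean course by more than $M$. The staircase is a logarithmically correlated field [10–12], so such stretches are typically exponentially long in $M$. A similar length appears for a Gaussian surface confined between two walls [13]. Our main task is to show that this obstruction is the only one, even when almost all channels are required to be nearly ideal.

Sec. 2 describes the model and states the results. In Sec. 3 we relate the scattering phase to the staircase in both directions. The probabilistic method is set out in Sec. 4. The lower bound is proved in Sec. 5, and the couplings which attain it are constructed in Sec. 6. Sec. 7 treats the gap, and Sec. 8 contains a summary.

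## 2. The Matrix Model with Adapted Couplings

Let $H$ be an $N\times N$ GOE or GUE matrix, scaled to have unit mean level spacing at the band centre. Let $V$ be an $N\times M$ matrix, real in the GOE case. We allow $V$ to be any measurable function of $H$, with no restriction on its size. The effective Hamiltonian $\mathcal H=H-iVV^\dagger$ has eigenvalues $\mathcal E_n=E_n-i\Gamma_n/2$, and
$$S(z)=1-2iV^\dagger(z-\mathcal H)^{-1}V=\frac{1-iK(z)}{1+iK(z)},\qquad K(z)=V^\dagger(z-H)^{-1}V .$$
Write $\det S(x)=e^{2\pi i\Theta(x)}$ with $\Theta$ continuous. The time delay $Q$ is given by
$$\frac{Q(x)}{Q_0}=\Theta'(x)=\frac1{2\pi}\sum_n\frac{\Gamma_n}{(x-\mathcal E_n)(x-\mathcal E_n^*)},\qquad Q_0=\frac{2\pi}{M}. \tag{2}$$
The value $Q_0$ is the mean delay in [2].

On the window $I=[-L,L]$ we define
$$\Delta_p=\Big\langle\frac1{2L}\int_I\Big|\frac{Q(x)}{Q_0}-1\Big|^p dx\Big\rangle,\qquad \bar S=\frac1{2L}\int_IS(x)\,dx ,$$
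where the brackets denote the average over $H$. Thus $\Delta_2$ is the counterpart of (1). The transmission coefficients are the eigenvalues of $1-\bar S\bar S^\dagger$. The largest gap which can be opened at the band centre is
$$\Gamma_*(H)=\sup_V\,\min_n|\mathcal E_n| .$$

The results are expressed through
$$\alpha=\pi\sqrt{\frac\beta8},\qquad 
\kappa(p)=\begin{cases}\alpha p,&1\le p\le4,\\[2pt] \alpha\sqrt{8(p-2)},&p\ge4.\end{cases}$$

**Theorem 1.** *Fix $\beta\in\{1,2\}$, $p\ge1$, $a>\alpha$, $T\in(0,1]$ and $\delta>0$, and put $L=\lfloor e^{aM}\rfloor$. For all large $M$ and all $N\ge N_0(M)$ the following hold.*

*(a) Every choice $V(H)$ has $\Delta_p\ge e^{-(\kappa(p)+\delta)M}$.*

*(b) Some choice $V(H)$ has $\Delta_p\le e^{-(\kappa(p)-\delta)M}$. For this choice, with probability at least $1-\delta$, all $N$ widths are positive and at least $(1-\delta)M$ transmission coefficients lie within $\delta$ of $T$.*

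**Theorem 2.** *Fix $\beta\in\{1,2\}$, $p\ge1$ and $\delta>0$. For all large $M$ and all $N\ge N_0(M)$,*
$$e^{-(\kappa(p)+\delta)M}\le\big\langle(1+\Gamma_*)^{-p}\big\rangle\le e^{-(\kappa(p)-\delta)M}.$$
*Moreover $\Gamma_*\ge e^{(\alpha-\delta)M}$ with probability at least $1-\delta$.*

For the GOE the least value of $\Delta_2$ is thus $e^{-\pi M/\sqrt2+o(M)}$. The two theorems together show that the relation (1) between variance and gap survives at the optimum, to exponential accuracy.

We shall use the abbreviations
$$\sigma^2=\frac1{\beta\pi^2}=\frac1{8\alpha^2},\qquad \tau=\max(2,p-2),\qquad \theta_p=\frac{\sqrt\tau}{\sigma}.$$
They satisfy
$$\kappa(p)=(p+\tau-2)\frac{\theta_p}{2\tau},\qquad \frac{\theta_p}{2\tau}\le\alpha,\qquad \kappa(p)\le\alpha p. \tag{3}$$
The symbols $O$ and $o$ refer to $M\to\infty$. Constants may depend on all fixed parameters, except that those in $O(\epsilon)$ depend only on $p$.

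## 3. Time Delay and Level Staircase

Let $\mathcal N(x)$ be the number of levels of $H$ not exceeding $x$. The levels are almost surely simple. We begin with the familiar bound on the spectral shift.

**Lemma 1.** *If $x<y$ are not levels, then*
$$\Theta(y)-\Theta(x)\le\mathcal N(y)-\mathcal N(x)+M.$$
*If $\mathcal H$ has no eigenvalue in $[x,y]$, then also $\Theta(y)-\Theta(x)\ge\mathcal N(y)-\mathcal N(x)-M$.*

*Proof.* Between levels, $\Theta+\pi^{-1}\operatorname{tr}\arctan K$ is constant. At a coupled level one eigenvalue of $K$ passes from $-\infty$ to $+\infty$, so this expression jumps by one. At an uncoupled level, which is a real eigenvalue of $\mathcal H$, it does not jump. Finally, $|\operatorname{tr}\arctan K|\le\pi M/2$. ∎

We need a converse. Call a rational $m\times m$ matrix $S_0(z)$ a *target* if it is symmetric, analytic in the closed upper half-plane, unitary on the real axis, and satisfies $\det(1+S_0(\infty))\ne0$. Write $\det S_0=e^{2\pi i\Theta_0}$ and
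$$\mathcal N_0(x)=\sum_{\mu\le x}\dim\ker(1+S_0(\mu)).$$

The next lemma uses the resonance trapping of Sokolov and Zelevinsky [14]. It also uses the theorem of Fan and Pall [15]: if $\lambda_k\le\mu_k\le\lambda_{k+q}$ for ordered lists whose lengths differ by $q$, then $\operatorname{diag}(\lambda_k)$ has a compression to a real subspace of codimension $q$ with eigenvalues $\mu_k$.

**Lemma 2.** *Fix a target, an interval $I'=[x_-,x_+]$, a disc in the complex plane and an accuracy. Let $m+q\le M$, and suppose that $F=\mathcal N-\mathcal N_0$ satisfies*
$$F(x)-F(y)\le q\qquad\text{whenever } x\le y\ \text{ or }\ x,y\in I'. \tag{4}$$
*Suppose also that $x_\pm$ are not levels, and that $H$ has $M$ levels on each side beyond a certain distance, which depends only on the fixed data. Then there is a $V$, with all widths positive, for which the following hold to the given accuracy:*

- *$S=S_0\oplus(-1_q)\oplus1_{M-m-q}$ and $\Theta'=\Theta_0'$ on $I'$;*
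- *each eigenvalue of $\mathcal H$ in the disc is a pole of $S_0$ or a real point outside $I'$.*

*Proof.* Work in the eigenbasis of $H$. The matrix $K_0=-i(1-S_0)(1+S_0)^{-1}$ is real symmetric on the real axis and has $\operatorname{Im}K_0\le0$ above it. Its partial fraction expansion is therefore
$$K_0(z)=K_\infty+V_0^{\mathsf T}(z-H_0)^{-1}V_0 ,$$
with real matrices and a diagonal $H_0$ whose staircase is $\mathcal N_0$. Since $(1+iK_0)^{-1}=(1+S_0)/2$, the polynomial $\det(z-H_0)\det(1+iK_0)$ vanishes only at poles of $S_0$.

*The constant term.* Set aside the $m$ outermost levels on each side. This does not affect (4). Diagonalize $K_\infty=\sum k_je_je_j^{\mathsf T}$. For each $k_j\ne0$, couple one of these levels $\lambda$, of sign opposite to $k_j$, with the amplitudes $|k_j\lambda|^{1/2}e_j$. Its contribution to $K$ tends to $k_je_je_j^{\mathsf T}$ locally uniformly as $|\lambda|\to\infty$. The other levels set aside stay uncoupled.

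*Selection of levels.* From now on $\mathcal N$ and $F$ count only the remaining levels. Define
$$\mathcal N_1(x)=\begin{cases}\min_{y\ge x}F(y),&x\le x_-,\\ \max\{\mathcal N_1(x_-),\ \max_{y\le x}F(y)-q\},&x\ge x_-.\end{cases}$$
This function increases by unit steps, and only at levels. By (4) it is constant on $I'$, and $0\le F-\mathcal N_1\le q$. On each side at least $q$ levels lie beyond $I'$ and the spectrum of $H_0$. With (4) this gives $\mathcal N_1(-\infty)=0$ and $\mathcal N_1(\infty)=F(\infty)-q$.

Leave the levels counted by $\mathcal N_1$ uncoupled. The others satisfy the Fan–Pall inequalities with the eigenvalues of $H_0$. Their span therefore contains a subspace of codimension $q$ on which $H$ compresses to $H_0$.

*Trapping.* Couple this subspace to the first $m$ channels by $V_0$. Couple an orthonormal basis of its complement in the span to $q$ further channels, one vector to each, with amplitude $C$. As $C\to\infty$, block inversion shows that the resolvent of the coupled part of $\mathcal H$ is $(iC^2)^{-1}+O(C^{-4})$ on the complement. Its mixed blocks are $O(C^{-2})$, and its remaining block tends to the resolvent of the compressed problem. Hence the further channels contribute $-1_q$ to $S$, and $q$ eigenvalues escape to infinity.

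Apart from a constant and the factors due to uncoupled levels, $\det(z-\mathcal H)$ is now locally uniformly close to $\det(z-H_0)\det(1+iK_0)$. This gives the assertions on $\Theta'$ and on the eigenvalues. There is no eigenvalue on $I'$, so all assertions survive a small perturbation of $V$. Choose one which makes every row of $V$ nonzero. Then all widths are positive. ∎

The matrix $V$ may be picked from a countable dense set, and hence measurably in $H$.

## 4. The Method of Exponential Moments

Put $X(k)=\mathcal N(k)-\mathcal N(0)-k$ at the integers, and interpolate linearly. For given $M$, the events used below depend on finitely many of the integers $X(k)$. As $N\to\infty$ their joint law converges to that for the stationary sine process, which is also the local limit of the circular ensembles [16]. We compute all probabilities in this limit.

Our one probabilistic input is the uniform Fisher–Hartwig estimate of Fahs [17, Theorem 1.1]. For symbols having only jumps it reads as follows. Take the CUE of size $n$, scaled to unit density, and fix real $\theta_1,\dots,\theta_k$ with zero sum. Then, uniformly in the integers $x_j$ as $n\to\infty$,
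$$\ln\big\langle e^{\sum\theta_jX(x_j)}\big\rangle=-\frac1{4\pi^2}\sum_{i,j}\theta_i\theta_j\ln\Big(1+n\Big|\sin\frac{\pi(x_i-x_j)}n\Big|\Big)+O(1).$$
Coinciding points are covered by adding their coefficients.

Alternate points of the union of two independent COE spectra form a CUE spectrum [18]. Thus $X_{\rm COE}+X'_{\rm COE}=2X_{\rm CUE}+O(1)$, and the COE obeys the same formula with the coefficient doubled. The formula for $2\theta_j$ provides uniform integrability, so we may let $n\to\infty$. For both classes,
$$\ln\big\langle e^{\sum\theta_jX(x_j)}\big\rangle=-\frac{\sigma^2}2\sum_{i,j}\theta_i\theta_j\ln(1+|x_i-x_j|)+O(1). \tag{5}
$$

Markov's inequality and a sum over pairs of integers give two consequences. First, for an interval of length $t\ge1$ and any fixed $\theta>0$,
$$\mathbb P(\operatorname{osc}X>r)\le C\,t^{2+\sigma^2\theta^2}e^{-\theta r}. \tag{6}$$
Second, taking $\theta$ large, for any $\eta,C_0>0$ we find a $C$ such that, with probability at least $1-e^{-C_0M}$,
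$$|X(x)-X(y)|\le\eta M+C\ln(2+|x-y|)\qquad\text{for all }|x|,|y|\le e^{C_0M}. \tag{7}$$
On this event $\mathcal N(x)-\mathcal N(0)-x$ differs from $X(x)$ by at most $\eta M+O(1)$ within the same range.

We also need averages of $X$. Let $X_J$ be the mean of $X$ over an interval $J$, which may reduce to a point. For $W=\sum\theta_iX_{J_i}$ with $\sum\theta_i=0$ put
$$(W,W)=-\sigma^2\sum_{i,j}\theta_i\theta_j\ln l_{ij},\qquad l_{ij}=1+\operatorname{diam}(J_i\cup J_j),$$
and let $(W,W')$ be the associated bilinear expression.

**Lemma 3.** *For fixed $\theta_1,\dots,\theta_k$ and $C_0$, uniformly in $J_i\subset[-e^{C_0M},e^{C_0M}]$,*
$$\ln\langle e^W\rangle\le\tfrac12(W,W)+o(M).$$

*Proof.* Sample $\nu$ independent uniform points from each $J_i$ and give each the weight $\theta_i/\nu$. Round each at random to a neighbouring integer, preserving its mean. Then $W$ is the expectation of the sampled sum. Apply Jensen's inequality and (5).

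For samples $x\in J_i$ and $x'\in J_j$, let $d=\ln l_{ij}-\ln(1+|x-x'|)\ge0$. The resulting exponent exceeds $\frac12(W,W)$ by at most $C\nu^{-2}\sum d+O_\nu(1)$, with $C$ independent of $\nu$. The pairs of a sample with itself contribute $O(M/\nu)$.

For distinct samples, $\mathbb P(d>s)\le6e^{-s}$. Indeed, either one of the two intervals or the space between them takes up a third of the diameter. Split these pairs into at most $k\nu$ matchings. Within a matching the $d$'s are independent. Hölder's inequality over the matchings shows that their total contribution is a bounded factor once $\nu$ is large. As $\nu$ is arbitrary, the lemma follows. ∎

## 5. Lower Bound for the Time Delay Fluctuations

We first estimate the probability of a deficit of more than $M$ levels. The change of measure used here is a standard device in the theory of multiplicative chaos [19].

**Lemma 4.** *Fix a small $\epsilon>0$ and put $t=\big\lceil\exp\frac{\theta_pM}{2\tau(1-2\epsilon)}\big\rceil$. Let $\mathcal D$ be the event that $X(x)-X(y)\ge M+1$ for some integers $0\le x<y\le3t$. For large $M$,*
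$$\mathbb P(\mathcal D)\ge t^{2-\tau-3\epsilon}.$$

*Proof.* For integer pairs $\xi=(x,y)\in[0,t]\times[2t,3t]$ put
$$W_\xi=\theta_p\big(X(x)-X(y)\big),\qquad Z=\sum_\xi e^{W_\xi}.$$
By (5), $\langle e^{W_\xi}\rangle\asymp t^\tau$. Let $\mathbb P_\xi$ be the probability with density proportional to $e^{W_\xi}$. By (5) and Lemma 3,
$$\ln\langle e^{W}\rangle_\xi\le(W_\xi,W)+\tfrac12(W,W)+o(M). \tag{8}$$
Call an event negligible if its $\mathbb P_\xi$-probability is exponentially small in $M$, uniformly in $\xi$.

Take $W=-\epsilon W_\xi$ in (8). Outside a negligible event we get $W_\xi\ge2\tau(1-\epsilon)\ln t\ge\theta_p(M+1)$, and then $\mathcal D$ occurs.

Next we bound $Z$. Group the pairs $\xi'=(x',y')$ into $O(M^2)$ shells
$$v\le1+|x'-x|<2v,\qquad w\le1+|y'-y|<2w,$$
where $v,w$ are powers of two. For a given shell put
$$G=\theta_p\big(X_{[x-v,x+v]}-X_{[y-w,y+w]}\big),\qquad\phi=\tau\ln\frac{t^2}{vw}.$$
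The four quantities $(W_\xi,W_{\xi'})$, $(W_\xi,G)$, $(W_{\xi'},G)$ and $(G,G)$ all equal $\phi+O(1)$, while $(W_{\xi'},W_{\xi'})=2\tau\ln t+O(1)$.

With $W=\epsilon G/2\tau$, eq. (8) shows that $G\le\phi+\epsilon\ln t$ outside a negligible event. With $W=W_{\xi'}-G$ it gives
$$\langle e^{W_{\xi'}-G}\rangle_\xi\le(vw)^{\tau/2}e^{o(M)}.$$
The shell contains at most $4vw$ pairs. Outside a negligible event its contribution to $Z$ is therefore at most
$$t^{2\epsilon}e^{\phi}(vw)^{1+\tau/2}=t^{2\tau+2\epsilon}(vw)^{1-\tau/2}\le t^{2\tau+2\epsilon},$$
where we used $\tau\ge2$.

Thus, with $Z_0=CM^2t^{2\tau+2\epsilon}$, we have $\mathbb P_\xi(\mathcal D,\,Z\le Z_0)\ge\frac12$ for every $\xi$. Consequently
$$\mathbb P(\mathcal D)\ge\frac1{Z_0}\sum_\xi\langle e^{W_\xi}\rangle\,\mathbb P_\xi(\mathcal D,\,Z\le Z_0)\ge t^{2-\tau-3\epsilon}.\qquad∎$$

*Proof of Theorem 1(a).* On $\mathcal D$, Lemma 1 gives, for every $V$,
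$$\int_x^y(\Theta'-1)\le X(y)-X(x)+M\le-1. \tag{9}$$
The mean of $|\Theta'-1|^p$ over $[0,3t]$ is then at least $(3t)^{-p}$. By (3) and $a>\alpha$, disjoint integer translates of this interval cover at least half of $I$ when $\epsilon$ is small. Stationarity yields
$$\liminf_{N\to\infty}\ \inf_{V(\cdot)}\Delta_p\ge\tfrac12(3t)^{-p}\,t^{2-\tau-3\epsilon}=e^{-(\kappa(p)+O(\epsilon))M}.\qquad∎$$

## 6. Optimal Couplings

We split $X$ into a slowly varying part and a part bounded by nearly $M/2$. We then build a scattering matrix whose levels follow both parts, but whose determinant feels only the first.

Fix a small $\epsilon>0$. Let $q=\lceil10\epsilon M\rceil$, and let $m$ be the largest odd integer not exceeding $M-q$. Put
$$r=(1-2\epsilon)(m-1),\qquad\ell=e^{(1-\epsilon)\alpha r},\qquad n=L^2,\qquad R=\frac{4nm}\pi,\qquad c=\alpha\epsilon^2 .$$
After $\epsilon$ we fix a small $\eta\le\epsilon/10$, and after $\eta$ a large $\Lambda\ge27$.

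### The regular event

By a dyadic interval we mean $J=[k2^j,(k+1)2^j]$ with $1\le2^j\le\ell$. Its concentric dilate is written $\Lambda J$. Call $J$ *rough* if $|X-X_J|>r/2$ somewhere on $3J$.

For $y\in3J$, Lemma 3 gives $\langle e^{\theta(X(y)-X_J)}\rangle\le\ell^{\sigma^2\theta^2/2}e^{o(M)}$. We use this with $\theta=\pm4\alpha$, summing over the integers of $3J$, and then with $\theta=\pm8\alpha\epsilon$. The results are
$$\mathbb P(J\text{ rough})\le\ell^2e^{-2\alpha r+o(M)}\le e^{-cM},\qquad\mathbb P(|X(y)-X_J|>\epsilon M)\le e^{-cM}. \tag{10}$$
Suppose that the triples of $k$ dyadic intervals are separated by more than their lengths. Then the cross terms in $(W,W)$ are $O(1)$. For fixed $k$, all $k$ intervals are therefore rough with probability at most $e^{-ckM}$.

Let $\mathcal G$ be the event that (7) holds on $[-2R^2,2R^2]$, and that every interval $B\subset[-R^2,R^2]$ with integer ends has two properties:

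- **(G1)** the mean of $|X-X_B|$ over $B$ is at most $\eta M$;
- **(G2)** the rough intervals of length at most $9|B|/\Lambda$ cover at most a fraction $\eta$ of $B$.

We claim that, for large $\Lambda$ and then large $M$,
$$\mathbb P(\mathcal G^c)\le e^{-\alpha pM}. \tag{11}$$

We use the following observation. If a set fills a fraction $f$ of $B$, then its $k$-tuples with mutual distances at least $f|B|/4k$ fill a fraction at least $(f/2)^k$ of $B^k$. Hence a random set fills a fraction $f$ with probability at most $(2/f)^k$ times the largest probability that it contains a given separated tuple.

For (G2) take $f=\eta$ and $\Lambda\gg k/\eta$. Each point lies in $O(M)$ dyadic intervals. A separated tuple is thus covered with probability at most $(CM)^ke^{-ckM}$.

For (G1), note that $X=O(M)$ under (7). If (G1) fails, one of the two sets $\{\pm(X-X_B)>\eta M/2\}$ fills a fixed fraction $f$ of $B$. For a separated tuple, $W=\pm k^{-1/2}\sum_i(X(x_i)-X_B)$ has $(W,W)=\sigma^2\ln(1+|B|)+O(1)$. The tuple therefore lies in that set with probability at most $R^{\sigma^2}e^{-\sqrt k\,\eta M/2+o(M)}$.

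There are $e^{O(M)}$ intervals $B$, so a large $k$ proves (11).

### Decomposition of the staircase

Assume $\mathcal G$. Call a dyadic interval *calm* if $\operatorname{osc}_{\Lambda J}X\le r$. By (7), unit intervals in the range under consideration are calm. The maximal calm intervals, which we call *cells*, form a Whitney partition covering $[-10R,10R]$. Let $J(x)$ be the cell containing $x$.

A dyadic interval which touches a calm one and is at most half as long is itself calm. Hence adjacent cells differ in length by a factor of at most two.

For a cell $J$ put $c_J=X_J$ if $J$ is not rough. Otherwise let $c_J$ be the midpoint of the range of $X$ on $3J$. In both cases $|X-c_J|\le r/2$ on $3J$. Let $u$ interpolate the values $c_J$ linearly between the midpoints of the cells, and put $D=X-u$. The segment joining two adjacent midpoints lies in the triples of both cells, so
$$|D|\le r/2,\qquad|u'(x)|\le2r/|J(x)|.$$

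If $|J(x)|=t\le\ell/2$, the parent of $J(x)$ is not calm. Thus (6) with $\theta=\theta_p$ gives
$$\big\langle1_{\mathcal G}|J(x)|^{-p}\big\rangle\le(2/\ell)^p+C\sum_{t=2^j\le\ell}t^{2+\tau-p}e^{-\theta_pr}\le CMe^{-(1-\epsilon)\kappa(p)r}. \tag{12}$$
For $p\le4$ each term of the sum is at most $\ell^{4-p}e^{-4\alpha r}\le\ell^{-p}$. For $p\ge4$ each term equals $e^{-\kappa(p)r}$.

Let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Put $\tilde u=\chi u$, $\tilde D=\chi D$ and $\tilde X=\chi X$.

**Lemma 5.** *On $\mathcal G$ we have $|\tilde D|\le r/2$ and $\tilde u=O(M)$. Moreover, uniformly in $x$:*

1. *$\langle1_{\mathcal G}|\tilde u'(x)|^p\rangle\le e^{-(\kappa(p)-O(\epsilon))M}$.*
2. *$\mathbb P(\mathcal G,\ |\tilde D(x)|>\epsilon M)\le e^{-cM+o(M)}$.*
3. *On $\mathcal G$ the Hilbert transform of $\tilde D$ is bounded by $C_1a\eta M^2$, with an absolute constant $C_1$.*

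*Proof.* The bound on $\tilde u$ follows from (7), and item 1 from (12). For item 2, $D(x)$ is a convex combination of two numbers $X(x)-c_J$ with $x\in3J$. Only $O(M)$ dyadic intervals have $x\in3J$, so (10) applies.

For item 3, the transform is $O(M)$ when $|x|>3R$. Otherwise it equals
$$\frac{\chi(x)}\pi\int_0^R\frac{D(x-t)-D(x+t)}t\,dt+O(M).$$
Put $j=|J(x)|$. In the rest of this proof $C$ is absolute.

The ranges $t\le1$ and $j/2\le t\le\Lambda j$ contribute $O(M)$. For $1\le t\le j/2$ the slope of $u$ is $O(M/j)$, so $u$ contributes $O(M)$. In this range $X$ contributes at most $C\eta M$ per octave of $t$, by (G1).

Now let $t\ge\Lambda j$. Every cell meeting $[x-t,x+t]$ has length at most $9t/\Lambda$. This is clear if $2j>\ell$. If $2j\le\ell$, the $\Lambda$-dilate of a longer cell would contain $[x-2t,x+2t]$. It would then contain the $\Lambda$-dilate of the parent of $J(x)$, which is not calm.

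If a cell and its two neighbours are not rough, (G1) bounds the mean of $|D|$ over that cell by $C\eta M$. The other cells meeting $[x-t,x+t]$ have total length at most $C\eta t$, by (G2) applied to the smallest admissible $B\supset[x-2t,x+2t]$. So each octave again contributes at most $C\eta M$. There are $\log_2R\le3aM$ octaves. ∎

### A scattering matrix with prescribed determinant

The following matrix is a ring of lossless sections of Darlington's type [20]. One section is reflectionless, and this removes $s$ from the determinant. On the unit circle, the complex conjugate of a polynomial in $\zeta$ is regarded as a polynomial in $1/\zeta$.

**Lemma 6.** *Let $m\ge3$ be odd. Let $s(\zeta)$ be a polynomial of degree at most $n$ with $|s|<1$ on the closed unit disc. Let $b$ be a finite Blaschke product divisible by $\zeta^{3n}$. Then there is a symmetric rational $m\times m$ matrix $S_0$, analytic on the closed disc and unitary on the circle, such that*
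$$\det(\lambda+S_0)=\lambda(\lambda+s)^{m-1}+b^m(1+\lambda\bar s)^{m-1}\qquad(|\zeta|=1). \tag{13}$$
*In the disc, $\|S_0-s\Pi\|\le2|\zeta|^n$, where $\Pi$ is a constant orthogonal projector of rank $m-1$.*

*Proof.* Put $U=\operatorname{diag}(e^{2\pi ik/m})$, $e=m^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\Pi=1-ee^{\mathsf T}$. In the orthonormal basis $U^ke$, the matrix $U$ is the cyclic shift and $\Pi=\operatorname{diag}(0,1,\dots,1)$. Hence $\Pi U$ is nilpotent.

By the Fejér–Riesz theorem, $1-|s|^2=|d|^2$ on the circle for a polynomial $d$ of degree at most $n$. Let the real matrix $A$ fix $e$ and consist, in a real orthonormal basis of $e^\perp$, of the blocks
$$\begin{pmatrix}\operatorname{Re}d&\operatorname{Im}d\\-\operatorname{Im}d&\operatorname{Re}d\end{pmatrix}.$$
It commutes with $\Pi$, and $AA^{\mathsf T}=A^{\mathsf T}A=1-|s|^2\Pi$. Define
$$S_0=s\Pi+bAU(1+b\bar s\,\Pi U)^{-1}A^{\mathsf T}=s\Pi+b\sum_{k=0}^{m-1}(-b\bar s)^kAU(\Pi U)^kA^{\mathsf T}.$$
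The second form shows that $S_0$ is symmetric, and that $S_0-s\Pi$ is analytic and divisible by $\zeta^n$.

On the circle, the map
$$y_1=s\Pi x_1+Ax_2,\qquad y_2=A^{\mathsf T}x_1-\bar s\,\Pi x_2$$
is unitary. Closing it by $x_2=bUy_2$ gives $y_1=S_0x_1$ and $|y_1|=|x_1|$. Thus $S_0$ is unitary, and the norm bound follows from the maximum principle.

Finally, use $\det(1+PP')=\det(1+P'P)$ and $\det(1+b\bar s\,\Pi U)=1$. They give
$$\det(\lambda+S_0)=\det\big[\lambda+s\Pi+(1+\lambda\bar s\,\Pi)\,bU\big].$$
In the basis $U^ke$ this is a diagonal matrix plus a weighted cyclic shift of odd length, which yields (13). ∎

Setting $\lambda=0$ gives $\det S_0=b^m$. Setting $\lambda=1$ shows that $-1$ is an eigenvalue exactly where the Blaschke product $b\,[b(1+\bar s)/(1+s)]^{m-1}$ equals $-1$. The argument of this product has positive derivative, so these zeros are simple.

We identify the upper half-plane with the disc by $\zeta=(R+iz)/(R-iz)$. After multiplying $b$ by a suitable constant phase, $S_0$ is a target, and
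$$\Theta_0=\frac m{2\pi}\arg b,\qquad\mathcal N_0=\Theta_0-\frac{m-1}\pi\arg(1+s)+\text{const}+O(1). \tag{14}$$

### Choice of $s$ and $b$

For bounded real $f$, let $\mathcal Af$ be the analytic function whose imaginary part is the Poisson integral of $f$ and whose real part vanishes at $iL$. Choose $\gamma>0$ with $T=4\gamma/(1+\gamma)^2$. On $\mathcal G$ put
$$\Sigma=\{|\tilde D|>\epsilon M\},\qquad\Phi=-ie^{cM/2}\mathcal A1_\Sigma,\qquad Y=\gamma\,(1+\Phi)^\epsilon\exp\frac{\pi\mathcal A\tilde D}{m-1}.$$
Since $\operatorname{Re}\Phi\ge0$, the middle factor changes the argument by at most $\pi\epsilon/2$. Hence $|\arg Y|\le\frac\pi2(1-\epsilon)$.

On $\Sigma$, item 3 of Lemma 5 gives
$$\ln|Y|\ge\ln\gamma+\frac{\epsilon cM}2-\frac{2\pi C_1a\eta M^2}{m-1}.$$
We fix $\eta$ so small that this tends to infinity. Then $\arg(1+Y)=\arg Y+o(1)$ on $\Sigma$. Off $\Sigma$, we use that $\arg(1+Y)$ lies between $0$ and $\arg Y$. In both cases, almost everywhere on the real axis,
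$$\Big|\frac{m-1}\pi\arg(1+Y)-\tilde D\Big|\le3\epsilon M. \tag{15}$$
The same inequality holds for the harmonic extensions.

Put
$$s_1=\frac{1-Y}{1+Y},\qquad h_1=\exp\Big(-\frac\pi m\mathcal A\tilde u\Big),\qquad\rho=1-\frac{M^2}n .$$
Let $s$ and $h$ be the Taylor polynomials of degree $n$ of $s_1(\rho\zeta)$ and $h_1(\rho\zeta)$.

The imaginary parts of $\ln Y$ and $\ln h_1$ are $O(1)$, so their derivatives are $O(1/(1-|\zeta|))$. Both logarithms are therefore $O(M)$ on $|\zeta|\le\sqrt\rho$. In particular $|h_1|$ and $1-|s_1|^2=4\operatorname{Re}Y/|1+Y|^2$ are at least $e^{-O(M)}$ there.

By Cauchy's estimates, the truncation errors and their derivatives are at most $e^{O(M)}\rho^{n/2}\le e^{-M^2/3}$ on the closed disc. So $|s|<1$ and $h\ne0$ there, and the truncation changes the phases below and their derivatives by $O(e^{-M^2/4})$.

Apply Lemma 6 with $b=\zeta^{4n}\bar h/h$. Write $P_\rho$ for the Poisson integral on the circle of radius $\rho$, and put $\Theta_R(x)=R\arctan(x/R)$. Since $1+s_1=2/(1+Y)$, eqs. (14) and (15) give, up to additive constants and the truncation errors,
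$$\Theta_0=\Theta_R+P_\rho\tilde u,\qquad|\mathcal N_0-\Theta_R-P_\rho\tilde X|\le3\epsilon M+O(1). \tag{16}$$

### Proof of Theorem 1(b)

*The target can be realized.* From (7) and $\ln R\asymp M$ we have, for all real $x,y$,
$$|\tilde X(x)-\tilde X(y)|\le\eta M+C\ln\big(2+R|\zeta(x)-\zeta(y)|\big).$$
As $R(1-\rho)=O(M^3)$, it follows that $|P_\rho\tilde X-\tilde X|\le\eta M+O(\ln M)$. Thus $F=\mathcal N-\mathcal N_0$ agrees with
$$F_0=\mathcal N-\Theta_R-\tilde X$$
up to a constant and an error $(3\epsilon+\eta)M+o(M)$.

Cut the axis at $\pm R$ and $\pm R^2$.

- On $[-R,R]$, the function $F_0$ is within $\eta M+O(1)$ of a constant plus $x-\Theta_R$. The latter increases, and varies by $o(1)$ on $I$.
- For $R\le|x|\le R^2$, the slope of $x-\Theta_R$ is at least $\frac12$. It dominates the logarithmic terms in the increments of $X$ and $\tilde X$.
- For $|x|\ge R^2$, the staircase $\mathcal N$ increases, $\tilde X=0$, and $\Theta_R$ varies by at most one on each side.

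So $F_0$ decreases by at most $4\eta M+O(1)$ across any subinterval of any of the five pieces. Its oscillation on $I$ obeys the same bound. The left side of (4) with $I'=I$ is therefore at most $(6\epsilon+22\eta)M+o(M)\le q$.

On $\mathcal G$ the data $X(k)$ take finitely many values, so only finitely many targets occur. The distant levels required in Lemma 2 exist with probability tending to one as $N\to\infty$. We apply that lemma with accuracy $e^{-M^2}$. If $\mathcal G$ fails, or the distant levels are missing, we take $V=0$.

*The moments.* On the support of $\tilde u$ the derivative of $\arg\zeta(x)$ varies by a factor of at most five. Hence (16) gives, on $I$,
$$|\Theta'-1|\le\frac{L^2}{R^2}+5P_\rho|\tilde u'|+O(e^{-M^2/4}).$$
For $V=0$ the integrand in $\Delta_p$ equals one. Jensen's inequality, item 1 of Lemma 5 and (11) now give
$$\limsup_{N\to\infty}\Delta_p\le e^{-(\kappa(p)-O(\epsilon))M}.$$

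*The transmission coefficients.* Let $\omega$ be the Poisson measure at $iL$. By item 2 of Lemma 5, we have $\Phi(iL)=e^{cM/2}\omega(\Sigma)\le1$ with probability tending to one.

On this event the real part of $\ln(Y/\gamma)$ at $iL$ is $O(\epsilon)$, and its imaginary part is $O(\epsilon)$ in $L^2(\omega)$. Harmonic conjugation is a contraction in $L^2(\omega)$, so $\ln(Y/\gamma)$ itself is $O(\epsilon)$ in this norm.

The function $s_1=-\tanh(\frac12\ln Y)$ is Lipschitz in $\ln Y$ for $|\arg Y|\le\pi/2$. The uniform probability on $I$ is at most $\pi\omega$. Hence the mean of $s_1$ over $I$ is $(1-\gamma)/(1+\gamma)+O(\epsilon)$. The same is true of $s=P_\rho s_1+o(1)$, because the smoothing length $O(M^3)$ is $o(L)$.

The mean of $S_0-s\Pi$ over $I$ is $o(1)$. To see this, move the contour to $\operatorname{Im}z=\sqrt L$, where $|\zeta|^n\le e^{-\pi\sqrt L/8m}$. The vertical sides contribute $O(L^{-1/2})$. Therefore, in operator norm,
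$$\bar S=\frac{1-\gamma}{1+\gamma}\,\Pi\oplus(-1_q)\oplus1_{M-m-q}+O(\epsilon).$$
At least $m-1\ge(1-11\epsilon)M$ transmission coefficients are thus $T+O(\epsilon)$. Taking $\epsilon$ small completes the proof. ∎

## 7. The Resonance Gap

*Lower bound in Theorem 2.* Take $t$ as in Lemma 4 and put $g=t^{1+2\epsilon}$. Assume $\mathcal D$ and (7), with $C_0$ large. Together they have probability at least $\frac12t^{2-\tau-3\epsilon}$. Suppose that some $V$ has $|\mathcal E_n|>g$ for all $n$.

By Lemma 1 and (7), the function $f(z)=\Theta(z)-\Theta(0)-z$ is $O(M)$ on $[-g,g]$. By (2) it is analytic in $|z|\le g/2$, where $|\Theta'(z)|\le4\Theta'(0)$. On the real diameter of this disc, $\Theta'\ge\frac49\Theta'(0)$. Hence $\Theta'(0)\le3$, and $f=O(g)$ in the disc.

The Taylor polynomial of $f$ of degree $\lceil2/\epsilon\rceil$ therefore approximates $f$ within $o(1)$ on $[-t^{1+\epsilon},t^{1+\epsilon}]$. By Markov's inequality for polynomials, its derivative there is $O(M/t^{1+\epsilon})$. So $f$ varies by $o(1)$ on $[0,3t]$, which contradicts (9).

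Thus $\Gamma_*\le g$ on our event. By (3),
$$\liminf_{N\to\infty}\big\langle(1+\Gamma_*)^{-p}\big\rangle\ge\tfrac12t^{2-\tau-3\epsilon}(2g)^{-p}=e^{-(\kappa(p)+O(\epsilon))M}.$$

*Upper bound in Theorem 2.* We use Thomson's maximally flat delay network [21] as a one-channel target:
$$S_0(z)=(-1)^k\frac{\mathsf p_k(i\pi z)}{\mathsf p_k(-i\pi z)},\qquad\mathsf p_k(w)=\sum_{j=0}^k\frac{(k+j)!}{2^j\,j!\,(k-j)!}\,w^{k-j}.$$
We need two classical facts about these Bessel polynomials. First, their zeros satisfy $\operatorname{Re}w<0$ and Dočev's bound $|w|\ge(k+1)/2$ [22, Ch. 10]. The poles of $S_0$ thus have modulus at least $k/2\pi$. Second, the modulus and phase formulas for spherical Bessel functions [23, §§10.18, 10.49] give
$$\frac1{1-\Theta_0'(x)}=\sum_{j=0}^k\binom{2j}j\frac{(k+j)!}{(k-j)!}\,(2\pi x)^{-2j}.$$

In particular $0<\Theta_0'\le1$. Bounding the $j$-th term by $(2k/\pi x)^{2j}$ shows that $\Theta_0'\le0.7\,k^2/x^2$ for $|x|\ge k$. Keeping only the last term shows that $1-\Theta_0'\le4^{-k}$ on $I'=[-k/20,k/20]$.

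Fix any $a>\alpha$, assume $\mathcal G$, and take $k=|J(0)|$. Then $\operatorname{osc}_{[-k,k]}X\le r$, and $F=\mathcal N-\Theta_0+\text{const}+O(1)$.

- On $[-k,k]$, $F$ decreases by at most $r+2\eta M+O(1)$. The same bound holds for its oscillation on $I'$.
- On each of the two pieces $k\le|x|\le R^2$, it decreases by at most $3\eta M+O(1)$, by (7).
- Beyond them it decreases by $O(1)$.

Hence (4) holds with $q=M-1$. Lemma 2 with $m=1$ gives $\Gamma_*\ge|J(0)|/21$, provided the distant levels exist. The upper bound now follows from (11) and (12). The last assertion of the theorem is Markov's inequality applied with $p=1$ and $\delta/2$ in place of $\delta$. ∎

## 8. Summary

We have determined, to exponential accuracy, how far $M$ channels can suppress the time delay fluctuations of a GOE or GUE spectrum. With couplings adapted to the levels, the $M^{-2}$ law of [2] improves to $\exp(-\pi\sqrt{\beta/2}\,M)$, and no further. The gap around the band centre can be opened to $\exp(\pi\sqrt{\beta/8}\,M)$ spacings, with the same accuracy. For $p\le4$ the optimum is set by stretches of this length, on which a deficit of $M$ levels is no longer exponentially rare. For $p>4$ it is set by shorter, exponentially rare stretches. Unlike (1), the optimal exponent does not depend on the transmission prescribed for the bulk of the channels.

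The lower bounds concern ensemble averages, and subexponential factors are not determined. The couplings in Secs. 6 and 7 are different, and both use some almost totally reflecting channels: an arbitrarily small fraction in the first case, and all but one in the second. The optimum for strictly equivalent channels remains open.
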